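\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{construction}[thm]{Construction}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Sampled distance matrices: the sample size exponent of the sparse two-block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regular decomposition learns the blocks of a dense graph from a small sample of nodes. It has been proposed that sparse graphs can be treated likewise, with graph distance in place of adjacency. We find how large the sample must be in the symmetric two-block model with $n$ nodes, known constant mean degree $d$ and known bias $\theta\in(0,1)$, where $d\theta^2>1$. A classifier sees the distances among $m$ random nodes and labels each node from its own distances to them. Let $\gamma=\min\{1/2,\,2\log(1/\theta)/\log d\}$ and fix $\epsilon>0$. If $m\le n^{\gamma-\epsilon}$, no classifier is asymptotically better than chance. If $m\ge n^{\gamma+\epsilon}$, a polynomial-time classifier is. The cap $1/2$ comes from a rigidity theorem, valid also for Erd\H{o}s--R\'enyi graphs with $d>1$: the distances among $n^{1/2+\epsilon}$ random nodes determine the 2-core up to $o(n)$ nodes and links, while those among $n^{1/2-\epsilon}$ nodes do not.
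\end{abstract}

\tableofcontents

\section{Introduction}

When a graph is too large to be read, one would like to learn its large-scale structure from a sample of nodes. For dense graphs this works well. The regular decomposition (RD) method of Reittu, Bazs\'o and Norros \cite{rbn} fits a stochastic block model by minimizing a description length. The fit can be made on a sampled subgraph, and the other nodes can then be classified one at a time \cite{rnb}.

In a graph of bounded mean degree, a small sample spans almost no links. The remedy proposed at the end of \cite{rbn}, and studied in \cite{rlrf}, is to record graph distances instead. These form a dense matrix however sparse the graph is. Simulations in \cite{rlrf} on the two-block model suggested that distances reveal the blocks down to the Kesten--Stigum threshold, and that a sample of bounded size may be enough. Our aim is to find how large the sample really has to be, for any method of this kind.

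A heuristic calculation gives a first guess. Typical nodes are at distance about $\log_dn$, and each link multiplies the correlation of block labels by $\theta$. A distance therefore carries a bias of order $\theta^{\log_dn}=n^{-\gamma_0/2}$, where $\gamma_0=2\log(1/\theta)/\log d$. In an $m\times m$ matrix with independent noise, such a bias becomes visible at $m=n^{\gamma_0}$. Near the Kesten--Stigum threshold $\gamma_0$ is close to one, so sampling would save almost nothing.

We show that this guess is right when $\gamma_0\le1/2$ and wrong when $1/2<\gamma_0<1$. A sample slightly larger than $\sqrt n$ still spans only a vanishing fraction of the links. Nevertheless, its distances determine almost every unsampled node of the 2-core and almost every link between such nodes. The blocks can then be found in the reconstructed graph.

For the symmetric two-block model with known parameters, we contribute (i) this reconstruction of the 2-core, with the optimal exponent $1/2$ (Theorem \ref{corethm}), (ii) a lower bound on the sample size for all classifiers of the above kind, which in particular excludes bounded samples, and (iii) polynomial-time classifiers that attain its exponent everywhere above the Kesten--Stigum threshold (Theorem \ref{mainthm}).

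Section \ref{basicsec} defines the model and the task. Section \ref{resultsec} gives two constructions and states the theorems, which are proved in Sections \ref{coresec} and \ref{mainsec}. Section \ref{algosec} assembles the algorithms. The tools taken from the literature are collected in Appendix \ref{appsec}.

\subsection{Related work}

Bhattacharyya and Bickel \cite{bb} proposed spectral clustering of the full distance matrix. Reittu, Leskel\"a, R\"aty and Fiorucci \cite{rlrf} introduced the sampled version considered here, and derived the order of the above bias heuristically. Abbe, Boix, Ralli and Sandon \cite{abrs} and Stephan and Massouli\'e \cite{sm} reach the Kesten--Stigum threshold with matrices built from short distances. They use all $n$ nodes.

The closest predecessor of Theorem \ref{corethm} is the work of Anandkumar, Hassidim and Kelner \cite{ahk} on topology discovery in sparse Erd\H{o}s--R\'enyi graphs. With equal link lengths, their quartet tests achieve a sublinear edit distance from about $n^{3/4}$ sampled nodes, and a counting argument shows that about $\sqrt n$ are necessary. Theorem \ref{corethm} attains the lower exponent. Like them, we read branching points from tree metrics, an idea that goes back to Buneman \cite{buneman}. The new step is to decide which small metrics come from actual subtrees.

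A different literature counts adjacency queries instead of sampled nodes; see \cite{ckkmp,kkw}. Our lower bound borrows the Fourier expansion of a graph with noisy signs from Chiplunkar et al.\ \cite{ckkmp}. The fact that distances fluctuate with the local growth rates at their endpoints is known from \cite{hhv}. Here this effect is polynomially larger than the signal, and it has to be removed.

\section{Basics and definitions}\label{basicsec}

\subsection{The sparse two-block model}

\begin{definition}\label{modeldef}
Fix $d>1$ and $0\le\theta<1$. The nodes $v\in V=\{1,\ldots,n\}$ have independent uniform labels $\sigma_v\in\{-1,1\}$. Given the labels, each pair $\{u,v\}$ is independently a link of $G$ with probability $d(1+\theta\sigma_u\sigma_v)/n$. We write $\lambda=d\theta$.
\end{definition}

The case $\theta=0$ is the Erd\H{o}s--R\'enyi graph $G(n,d/n)$. Given all of $G$, the labels can be estimated better than by chance if and only if $d\theta^2>1$ \cite{massoulie,mns1,mns2}. This is the Kesten--Stigum threshold.

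We write $D(u,v)$ for graph distance, which may be infinite, and $B_h(A)$ for the set of nodes within distance $h$ of $A$. A \emph{geodesic} is a shortest path. The \emph{core} of $G$ is its 2-core, the largest subgraph with all degrees at least two.

An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. The symbol $\tO$ hides a fixed power of $\log n$. Functions on $V$ and on $V\times V$ carry the $L^2$ norm $\|\cdot\|$ of the uniform probability measure. We put $\clip(x)=\max\{-1,\min\{1,x\}\}$.

\subsection{Sampled distance matrices}

\begin{definition}\label{classdef}
Let $S$ be a uniformly random list of $m$ distinct nodes, independent of $(G,\sigma)$, and let $D_S=(D(s,t))_{s,t\in S}$. A \emph{sample classifier} is a rule
\[
\hat\sigma_v=\Psi\big(D_S,(D(v,s))_{s\in S}\big)\in[-1,1],\qquad v\in V,
\]
where $\Psi$ may depend on $n,m,d,\theta$ and on independent randomness. Its \emph{overlap} is $|n^{-1}\sum_v\sigma_v\hat\sigma_v|$.
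\end{definition}

Independent random rounding of the $\hat\sigma_v$ to $\pm1$ changes the expected overlap by $O(n^{-1/2})$. The definition covers the scheme of \cite{rlrf} in which RD is fitted on uniformly sampled reference and target nodes, and each remaining node is classified from its distances to the references. Then $S$ consists of the references and targets together.

\section{Decomposition from sampled distances}\label{resultsec}

\subsection{The glued graph}

An unsampled node can be named by its position on a geodesic between two sample nodes. The following construction tries to decide which names denote the same node.

\begin{construction}\label{gluedef}
Fix integers $r\ge1$ and $L\ge3$. A set of sample nodes is \emph{tight} if it has at least $L$ members and all distances between them are at most $2r$. A pair or triple of distinct sample nodes is \emph{certified} if it lies in a tight set.

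A \emph{name} is a triple $(s,t,j)$, where $\{s,t\}$ is certified and both $j$ and $D(s,t)-j$ lie in $\{0,\ldots,r\}$. Take the equivalence relation on names generated by
\begin{itemize}
\item $(s,t,j)\sim(t,s,D(s,t)-j)$;
\item $(s,t,j)\sim(s,t',j)$, if both are names, $\{s,t,t'\}$ is certified, and
\begin{equation}\label{gromov}
2j\le D(s,t)+D(s,t')-D(t,t').
\end{equation}
\end{itemize}
The \emph{glued graph} $\hat G$ is the simple graph on the equivalence classes in which the classes of names $(s,t,j)$ and $(s,t,j+1)$ are linked.

A node $v\in V$ \emph{answers to} $(s,t,j)$ if $D(v,s)=j$ and $D(v,t)=D(s,t)-j$. Let $\iota(v)$ be the class of the first name to which $v$ answers, if there is one.
\end{construction}

Thus $\hat G$ is a function of $D_S$, and computing $\iota(v)$ requires in addition only the distances from $v$ to $S$.

\subsection{The residual score}

For samples smaller than $\sqrt n$ we use a principal component of the thresholded distance matrix, after regressing out the centrality of each node.

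\begin{construction}\label{scoredef}
Let $\theta>0$. Given $\epsilon\in(0,1)$, put
\[
T=\lfloor(1-\epsilon/2)\log_dn\rfloor,\qquad p=d^T/n,\qquad q=\lambda^T/n,\qquad k=\lceil4/\epsilon\rceil,
\]
and $K(u,v)=1_{\{D(u,v)\le T\}}$. Split $S$ into halves $S_1,S_2$. For $e\in\mathbb{R}^{S_1}$ and $\beta\in\mathbb{R}^{k+1}$ define
\[
\hat W_v=\frac1{p|S_1|}\sum_{s\in S_1}K(v,s),\qquad
(\mathcal{A}e)(v)=\frac1{q\sqrt{|S_1|}}\sum_{s\in S_1}K(v,s)e_s,
\]
and $g_{e,\beta}=\mathcal{A}e-\sum_{j=0}^k\beta_j\hat W^j$. The \emph{residual score} is $g=g_{e,\beta}$, where $(e,\beta)$ attains
\begin{equation}\label{maxmin}
\max_{|e|=1}\ \min_\beta\ \frac1{|S_2|}\sum_{v\in S_2}g_{e,\beta}(v)^2
\end{equation}
and $|e|$ is the Euclidean norm.
\end{construction}

\subsection{Accuracy of reconstruction and of block identification}

\begin{thm}\label{corethm}
Consider the model of Definition \ref{modeldef} with $d>1$ and $0\le\theta<1$, and fix $\epsilon\in(0,1/4)$.
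\begin{enumerate}
\item Let $m=\lceil n^{1/2+\epsilon}\rceil$ and $r=\lceil\log_d((n/m)\log n)\rceil$. There is a constant $L=L(\epsilon)$ for which the following holds w.h.p. For some set $U$ of core nodes, $\iota$ maps $G[U]$ isomorphically onto an induced subgraph of $\hat G$. Both the core and $\hat G$ have only $o(n)$ nodes and links outside these subgraphs, and $\iota$ is defined at only $o(n)$ nodes outside $U$.
\item Let $m\le n^{1/2-\epsilon}$. For any rule that computes a graph from $D_S$, w.h.p.\ $\Omega(n)$ insertions or deletions of nodes and links are needed to turn its output into a copy of the core.
\end{enumerate}
\end{thm}

\begin{thm}\label{mainthm}
Consider the model of Definition \ref{modeldef} with $0<\theta<1$ and $d\theta^2>1$. Let
\[
\gamma=\min\Big\{\frac12,\ \frac{2\log(1/\theta)}{\log d}\Big\},
\]
and fix $\epsilon>0$.
\begin{enumerate}
\item If $m\le n^{\gamma-\epsilon}$, the expected overlap of every sample classifier tends to zero. Moreover, the total variation distance between the laws of $D_S$ in this model and in $G(n,d/n)$ tends to zero.
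\item If $m\ge n^{\gamma+\epsilon}$, there is a sample classifier, computable in time polynomial in $n$, whose expected overlap is bounded away from zero for large $n$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of the theorems]
The two claims of Theorem \ref{corethm} are Propositions \ref{glueprop} and \ref{countprop}.

For Claim 1 of Theorem \ref{mainthm}, the expected squared overlap equals $\E[\sigma_u\sigma_v\hat\sigma_u\hat\sigma_v]$ for independent uniform nodes $u,v$. W.h.p.\ they are distinct and outside $S$. Proposition \ref{lowerprop}, applied to the sample $(u,v,S)$ with $\epsilon/2$, gives both assertions.

For Claim 2 we may decrease $\epsilon$ and discard sample nodes. We then use Proposition \ref{scoreprop} if $\gamma<1/2$, and Proposition \ref{graftprop} if $\gamma=1/2$.
\end{proof}

\section{Proof of Theorem \ref{corethm}}\label{coresec}

Until Proposition \ref{countprop}, $m$ and $r$ are as in Claim 1, so that
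\begin{equation}\label{scales}
d^rm/n=\Theta(\log n),\qquad d^{2r}/n=n^{-2\epsilon+o(1)}.
\end{equation}
The \emph{cloud} of a node $x$ is $C(x)=B_r(x)\cap S$. A cloud with at least $L$ members is tight.

A \emph{pattern} is a subgraph of $G$ together with a way of building it from a root node by steps of two kinds, each adding at most $2r$ links.
\begin{itemize}
\item A \emph{branch} is a path, possibly of length zero, that starts in the current graph, has all its other nodes new, and ends at a sample node. Different branches end at different sample nodes.
\item An \emph{ear} is a path of positive length with both ends in the current graph, whose links and interior nodes are new.
\end{itemize}
If a path of length at most $2r$ has both ends in the current graph but is not contained in it, then its new part consists of one or more ears.

\begin{lem}\label{patternlem}
For fixed $b$ and $j$, the expected number of patterns with $j$ ears and with $b$ branches of lengths at most $\ell_1,\ldots,\ell_b$ is at most
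\[
n^{1-2\epsilon j+o(1)}\prod_{i=1}^bd^{\ell_i-r}.
\]
\end{lem}
\begin{proof}
There are $\tO(1)$ shapes. A shape with $e$ links has $e-j+1$ nodes and at most $n^{e-j+1}$ placements. Averaging over the labels leaf by leaf shows that a spanning tree is present with probability $(d/n)^{e-j}$. Each further link has probability at most $2d/n$ whatever the labels. The ends of the branches are sampled with probability at most $(m/n)^b$. The product is $nd^e(2/n)^j(m/n)^b$. Now use $e\le\sum\ell_i+2rj$ and \eqref{scales}.
\end{proof}

Put $\varrho=(\epsilon/4)\log_dn$ and
\[
J=\lceil1/\epsilon\rceil,\quad L_1=\lceil5/\epsilon\rceil,\quad L_2=(J+1)L_1,\quad L_3=\lceil4/\epsilon\rceil,\quad L=L_2L_3^3 .
\]
Call a node \emph{clean} if it is not the root of a pattern with one ear and with one or two branches of length at most $r$. Since $d^r\le\sqrt n$ for large $n$, Lemma \ref{patternlem} and Markov's inequality give the following w.h.p.
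\begin{itemize}
\item[(P1)] No node has $L_1$ sample nodes within distance $r-\varrho$.
\item[(P2)] No pattern has $L_2$ branches of length at most $r$, one further branch, and $J$ ears.
\item[(P3)] No pattern has $L_3$ branches and $\binom{L_3-1}2$ ears.
\item[(P4)] At most $n^{1-\epsilon}$ patterns have $L_2$ branches of length at most $r$, at most three further branches of length at most $r+\varrho$, and one ear.
\item[(P5)] At most $n^{1-\epsilon}$ nodes are not clean, and $\sum_x|C(x)|^4\le n^{1+\epsilon/2}$.
\end{itemize}
Indeed, up to $o(1)$, the exponents of the expected counts in (P1)--(P3) are at most
\[
1-\epsilon L_1/4,\qquad 3/2-2\epsilon J,\qquad 1+L_3/2-\epsilon(L_3-1)(L_3-2),
\]
which are negative. In (P4) the exponent is $1-5\epsilon/4$, and in (P5) the exponents are $1-2\epsilon$ and $1$.

\begin{proposition}\label{hubprop}
Assume (P3). Every tight set $X$ has at least $L_2$ members in a single cloud.
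\end{proposition}
\begin{proof}
Suppose not. For each pair $s,t\in X$ fix a geodesic and a node $c(s,t)$ on it within distance $r$ of both ends. Choose a uniformly random $L_3$-subset $X'\subseteq X$. The probability that $X'$ contains a pair $s,t$ together with a third member of $C(c(s,t))$ is at most
\[
\binom{L_3}2\frac{(L_3-2)L_2}{L-2}<1.
\]
So we can fix $X'$ with $C(c(s,t))\cap X'=\{s,t\}$ for all its pairs.

Start from the isolated nodes $X'$ and add their geodesics in order of nondecreasing length. We claim that $c=c(s,t)$ lies on no earlier geodesic. If it did, it would be within distance $r$ of one end of that geodesic. This end belongs to $\{s,t\}$, and we may call it $s$. The other end $t'$ is then outside $\{s,t\}$, and
\[
D(c,t')=D(s,t')-D(s,c)\le D(s,t)-D(s,c)=D(c,t)\le r.
\]
This contradicts the choice of $X'$.

Every geodesic therefore brings a new link, and increases the number of links minus the number of nodes by at least one. The union has cycle rank at least $\binom{L_3}2-L_3+1=\binom{L_3-1}2$.

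Now build the same union in another order. Take a root in $X'$, reach all of $X'$ by branches that are final segments of the geodesics from the root, and add the rest as ears. The number of ears equals the cycle rank. Stopping after $\binom{L_3-1}2$ ears contradicts (P3).
\end{proof}

Call a triple of sample nodes \emph{true} if the union of all geodesics between its members is a tree, and \emph{false} otherwise.

\begin{proposition}\label{falseprop}
Assume (P1)--(P4). The number of false certified triples is $O(n^{1-\epsilon})$.
\end{proposition}
\begin{proof}
Let $X$ be tight. By Proposition \ref{hubprop}, some set $P\subseteq X$ of size $L_2$ lies in a cloud $C(x)$. Join $x$ to $P$ by a tree $H$ made of branches of length at most $r$.

We show that every $s\in X$ is within distance $r+\varrho$ of $H$. Suppose that $s$ is not. For each $t\in P$, follow a geodesic from $s$ to $t$ until it first meets $H$, at a node $z_t$. Then $D(z_t,t)\le r-\varrho$. By (P1), there are at least $L_2/L_1=J+1$ distinct nodes $z_t$. Take one segment from $s$ to each of them. The first is a branch. Each later one ends with a new link, so it supplies an ear. This contradicts (P2).

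Given a triple in $X$, we can thus extend $H$ to a tree containing it by at most three branches of length at most $r+\varrho$. If the triple is false, some geodesic between two of its members leaves this tree and supplies an ear. We obtain a pattern counted in (P4), with the triple among its branch ends. Each pattern arises from boundedly many triples.
\end{proof}

It remains to see that almost all of the core is named. Call an oriented link $(x,y)$ \emph{rich} if the ball of radius $r-1$ around $y$ in $G-x$ contains at least $L$ sample nodes.

\begin{lem}\label{richlem}
W.h.p.\ all but $o(n)$ oriented links of the core are rich.
\end{lem}
\begin{proof}
Fix $h$. If $(x,y)$ is a core link and the $(h+1)$-neighbourhood of $y$ has no cycle, then the neighbourhood of $y$ in $G-x$ reaches depth $h$. Only $o(n)$ links are excluded by such cycles.

By Proposition \ref{localprop}(a), the neighbourhood of $y$ in $G-x$ can be coupled to depth $r-1$ with a Poisson$(d)$ tree. By Proposition \ref{localprop}(b), if this tree survives then w.h.p.\ it has at least $d^r/\sqrt{\log n}$ nodes up to that depth. By \eqref{scales}, a set of this size w.h.p.\ contains $L$ sample nodes.

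Given $G-x$ and $S$, the link $xy$ has probability at most $2d/n$. So the expected number of core links that are not rich is at most $2dn(\delta_h+o(1))$, where $\delta_h$ is the probability that the tree reaches depth $h$ and then dies out. Let $h\to\infty$.
\end{proof}

\begin{proposition}\label{glueprop}
Claim 1 of Theorem \ref{corethm} holds with the above $L$.
\end{proposition}
\begin{proof}
Fix one geodesic for each certified pair, and let the \emph{location} of $(s,t,j)$ be its $j$th node from $s$. Call a node \emph{bad} if it is sampled, or is not clean, or lies on a fixed geodesic of a false certified triple. There are at most $n^{1-\epsilon+o(1)}$ bad nodes. At most $|C(x)|^2$ names are located at $x$. By (P5) and the Cauchy--Schwarz inequality, only $o(n)$ names have bad locations.

For a true triple, \eqref{gromov} says that the geodesics from $s$ to $t$ and to $t'$ share their first $j$ links. Hence every generating identification either preserves the location or joins two names with bad locations. In particular, a class containing a name with a location that is not bad has all its names located there.

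Let $x$ be a node that is not bad. As $x$ is clean, the following holds.
\begin{itemize}
\item[($*$)] The union of two paths of length at most $r$ from $x$ to sample nodes $s,t$ is a tree, and it contains every geodesic from $s$ to $t$.
\end{itemize}
So each $s\in C(x)$ has a unique geodesic from $x$, and we partition $C(x)$ according to the first link of this geodesic.

Suppose that $|C(x)|\ge L$. Then all pairs and triples in $C(x)$ are certified, and the names located at $x$ are exactly the $(s,t,D(s,x))$ with $s,t$ in different parts. Two such names with the same $s$ satisfy \eqref{gromov}, since $D(t,t')\le D(t,x)+D(x,t')$. A complete multipartite graph with at least two parts is connected, so all names at $x$ are equivalent. If instead $|C(x)|<L$, there are at most $L^2$ names at $x$. In both cases at most $L^2$ classes are located at $x$.

Let $U$ consist of the core nodes that are not bad and whose core links are all rich in both directions. By Lemma \ref{richlem}, it misses $o(n)$ core nodes. Take $x\in U$ and a core link $xy$. Richness gives $|C(x)|\ge L$. It also gives distinct sample nodes $s,t$, with $s$ within distance $r-1$ of $x$ in $G-y$ and $t$ within distance $r-1$ of $y$ in $G-x$. By ($*$), the unique geodesic from $s$ to $t$ passes through $xy$, and it has names at both $x$ and $y$.

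Thus each $x\in U$ carries exactly one class, and each link of $G[U]$ appears in $\hat G$. Conversely, consecutive names have adjacent locations, so there are no other links between these classes. By ($*$), a name to which $x$ answers is located at $x$. Hence the class of $x$ is $\iota(x)$.

Finally we bound the remainder. Let $Y$ be the set of nodes outside $U$ that lie on a path between two sample nodes. Delete the core links of $G$. A non-core node of $Y$ then lies in a component that contains a sample node. For any $h$, at most $hm$ nodes lie in such components of size at most $h$. So Proposition \ref{localprop}(c) gives $|Y|=o(n)$.

The set $Y$ contains all locations outside $U$, and all nodes outside $U$ where $\iota$ is defined. Hence $\hat G$ has $o(n)$ nodes outside $\iota(U)$. Any $o(n)$ nodes of $G$ meet $o(n)$ links, since the sum of the squared degrees has mean $O(n)$. This bounds the number of core links outside $G[U]$. A link of $\hat G$ outside the copy of $G[U]$ either comes from a name with a bad location, or is one of at most $L^4$ links lying over a link of $G$ that meets $Y$. There are $o(n)$ links of each kind.
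\end{proof}

The converse is a counting argument of the kind used in \cite{ahk}.

\begin{proposition}\label{countprop}
Claim 2 of Theorem \ref{corethm} holds.
\end{proposition}
\begin{proof}
By Proposition \ref{localprop}(c), w.h.p.\ the core has $O(n)$ links and at least $2cn$ more links than nodes, for some $c>0$. An output within $cn$ changes of the core has size $O(n)$. It also shares with $G$ a subgraph with at least $cn$ more links than nodes. A fixed output of this size has $e^{O(n)}$ such subgraphs, and each occurs in $G$ with probability at most $e^{O(n)}n^{-cn}$. Once the randomness of the rule is fixed, there are at most $(n+1)^{m^2}=e^{o(n)}$ possible outputs. A union bound finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{mainthm}}\label{mainsec}

In this section $0<\theta<1$ and $d\theta^2>1$.

\subsection{Samples that are too small}

\begin{proposition}\label{lowerprop}
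Let $S=(s_1,\ldots,s_m)$ with $2\le m\le n^{\gamma-\epsilon}$. The total variation distance between the laws of $(D_S,\sigma_{s_1},\sigma_{s_2})$ with bias $\theta$ and with bias $0$ tends to zero.
\end{proposition}
\begin{proof}
By symmetry take $S=(1,\ldots,m)$. Draw a graph $G(n,2d/n)$ independently of the labels. Give its links $uv$ conditionally independent signs $Y_{uv}=\pm1$ with means $\theta\sigma_u\sigma_v$. The positive links form $G$. Under the \emph{null law} the signs are fair and independent of the labels. Until the last step, probabilities refer to the null law.

\emph{The exploration.} At first, exactly the sample nodes are \emph{activated}. To \emph{explore} an activated node $u$ is to reveal all its links and their signs. A node $w$ that is not yet activated becomes activated, as a child of $u$, if $uw$ is a positive link or is the second revealed link at $w$. The parent--child links form the \emph{activation forest}.

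The first revealed link at an unsampled node is its \emph{entry link}. The entry links form a second forest. The rule is chosen so that the course of the exploration depends on the signs only through the entry links.

Fix a small $\eta>0$ and put $\ell=\lceil(1/2+\eta)\log_dn\rceil$. In the first stage, for each $s\in S$ in turn, explore $s$ and its descendants in breadth-first order until $\lceil\log^2n\rceil$ have been explored or none is left. Let $Q_s$ be the set of its unexplored descendants. The second stage has $\ell$ rounds. The first round explores $\bigcup_sQ_s$, and each later round explores the nodes activated in the preceding one. Ties are broken by node number. Let $H$ be the revealed graph.

\emph{Step 1: the exploration determines $D_S$.} Let $R_s$ be the distance in $G$ from $s$ to the nearest unexplored node, and let $\tilde D$ be the distance along positive links of $H$. Both can be read from the exploration. A path in $G$ from $s$ to $t$ that uses an unrevealed link is longer than $R_s+R_t$. So $D_S=\tilde D_S$ on the event
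\[
\mathcal{E}=\{\tilde D(s,t)\le R_s+R_t\text{ for all }s,t\in S\},
\]
and this event is unchanged if $\tilde D$ is replaced by $D$.

W.h.p.\ all degrees in the signed graph are at most $\log n$. The first stage then touches $\tO(m)=o(\sqrt n)$ nodes, so w.h.p.\ every link it reveals leads to a new unsampled node. It is then an ordinary breadth-first search of $G$ from each $s$. By the Chernoff bound, w.h.p.\ each $Q_s$ is empty or has $\Omega(\log^2n)$ nodes. If it is empty, then $R_s=\infty$. Otherwise its nodes are at distance $h_s$ or $h_s+1$ from $s$, for some $h_s$. All nodes within $G$-distance $\ell-1$ of $Q_s$ get explored, so $R_s\ge h_s+\ell$.

It is now enough to have $D(Q_s,Q_t)\le2\ell-2$ for all non-empty $Q_s,Q_t$. After the first stage, the unexplored nodes span a fresh random graph. Choose $d_0\in(1,d)$ with $d_0^{\ell-2}\ge n^{1/2+\eta/2}$ for large $n$. By the Chernoff bound, the following holds outside an event of probability $e^{-\Omega(\log^2n)}$. A search in $G$ from $Q_s$ multiplies its front by at least $d_0$ per step until the front has $n^{1/2+\eta/2}$ nodes. A subsequent search from $Q_t$ either meets the first or does the same, and in the latter case the two fronts are linked. A union bound shows that $\mathcal{E}$ holds w.h.p.

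\emph{Step 2: the weight of the activation forest.} For an activated node $w$, let $N_h(w)$ be the number of its descendants $h$ generations below it, and put
\[
X_w=\sum_{h\ge0}\theta^{2h}N_h(w),\qquad\Phi=\sum_wX_w^2 .
\]
Splitting a path at its highest node shows that $\Phi$ bounds the sum of $\theta^{2|P|}$ over all oriented paths $P$ of the forest, trivial paths included.

As long as at most $\eta n$ nodes have a revealed link, each number of children is conditionally dominated by a Poisson variable of mean $d_1=d(1+2\eta)$. Until then, the second-stage forest embeds in $\tO(m)$ independent Poisson$(d_1)$ trees of height $\ell$. Their expected total size is at most $n^{1-\epsilon+O(\eta)}$. By the degree bound, w.h.p.\ the limit $\eta n$ is never reached.

In such a tree, the size of generation $h$ has second moment $O(d_1^{2h})$. Since $d_1\theta^2>1$, a node at depth $i$ has $\E X_w^2=O((d_1\theta^2)^{2(\ell-i)})$. A first-stage node below $s$ has $X_w\le\lceil\log^2n\rceil+\sum_{w'\in Q_s}X_{w'}$, so these nodes change the total only by a factor $\tO(1)$. Markov's inequality gives, w.h.p.\ and for small $\eta$,
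\begin{equation}\label{phibound}
\Phi\le\tO(m)\max\{d_1,d_1^2\theta^4\}^{\ell}\le mn^{1-\gamma+O(\eta)}\le n^{1-\epsilon/2}.
\end{equation}

\emph{Step 3: cycles and paths.} Condition on the activation forest and the order of exploration. Pairs revealed after both ends were activated are unconstrained. The other revealed pairs fall into independent groups, one for each unsampled node $w$, consisting of the pairs revealed at $w$ up to its activation.

Apart from the activating link, a group contains at most one link, and that link is negative. The odds of a link at a specified pair, against no such link, are at most $(2d/n)/(1-2d/n)$. Hence any $j$ pairs outside the forest are all links of $H$ with conditional probability at most $(3d/n)^j$.

A node that is never activated has degree at most one in $H$. So a cycle of $H$ alternates between $j\ge1$ links outside the forest and $j$ paths of the forest. A path from $1$ to $2$ has the same form with $j+1$ forest paths, of which the first and last have total weight $X_1X_2\le\Phi$. Let $\Sigma$ be the sum of $\theta^{2|F|}$ over all cycles $F$ of $H$ and all paths $F$ from $1$ to $2$. Its conditional mean is at most $\sum_{j\ge1}(3d\Phi/n)^j$. By \eqref{phibound}, $\Sigma\to0$ in probability.

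\emph{Step 4: the likelihood ratio.} For a set $F$ of links, let $\partial F$ be its set of odd-degree nodes and $Y_F=\prod_{e\in F}Y_e$. The joint law of the exploration and $(\sigma_1,\sigma_2)$ has the following density with respect to the null law:
\[
\Lambda=\sum_{F\subseteq H,\ \partial F=\emptyset}\theta^{|F|}Y_F
+\sigma_1\sigma_2\sum_{F\subseteq H,\ \partial F=\{1,2\}}\theta^{|F|}Y_F .
\]
This follows by averaging $\prod_{uv\in H}(1+\theta Y_{uv}\sigma_u\sigma_v)$ over the other labels.

Under the null law, given the unsigned exploration and the entry signs, the other signs and $\sigma_1,\sigma_2$ are independent and fair. Two different sets with the same $\partial F$ differ on a cycle, hence on a link that is not an entry link. So the terms of $\Lambda$ are conditionally orthogonal. Each $F$ is a link-disjoint union of cycles and at most one path from $1$ to $2$. The conditional mean of $(\Lambda-1)^2$ is therefore at most $e^\Sigma-1$.

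Thus $\Lambda\to1$ in probability, and the total variation distance $\E(1-\Lambda)_+$ tends to zero. In particular $\mathcal{E}$ holds w.h.p.\ under both laws, which proves the proposition.
\end{proof}

\subsection{Samples smaller than $\sqrt n$}

In this subsection $\gamma+\epsilon<1/2$ and $m=\lceil n^{\gamma+\epsilon}\rceil$, and the notation is that of Construction \ref{scoredef}. We have $p=\Theta(n^{-\epsilon/2})$ and $\theta^{2T}\ge n^{-\gamma}$. Hence
\begin{equation}\label{snr}
p/q^2=1/(p\theta^{2T})=O(n^{\gamma+\epsilon/2}),
\end{equation}
which is polynomially smaller than both $m$ and $\sqrt n$.

Regard $K$ as the operator $(Kf)(u)=n^{-1}\sum_vK(u,v)f(v)$. Its square has the kernel $|B_T(u)\cap B_T(v)|/n$. We compute this intersection from the union of the two balls, which is itself a ball. For $A\subseteq V$ with $1\le|A|\le2$ put
\[
x_A(h)=\frac{|B_h(A)|}n,\qquad\mu_A(h)=\frac1n\sum_{w\in B_h(A)}\sigma_w,\qquad p_h=\frac{d^h}n,
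\]
and define errors $\zeta,\zeta'$ by
\begin{align}
x_A(h+1)&=1-e^{-dx_A(h)}\cosh(\lambda\mu_A(h))+\zeta_A(h),\label{xrec}\\
\mu_A(h+1)&=e^{-dx_A(h)}\sinh(\lambda\mu_A(h))+\zeta'_A(h).\label{murec}
\end{align}
For a quantity $F_A$ indexed by sets, let $\nabla F(u,v)=F_{\{u\}}+F_{\{v\}}-F_{\{u,v\}}$. The next lemma shows that the errors largely cancel in this difference.

\begin{lem}\label{noiselem}
W.h.p., uniformly in $A$ and $h\le T$,
\[
x_A(h)=\tO(p_h),\quad|\zeta_A(h)|+|\zeta'_A(h)|=\tO(d^{h/2}/n),\quad\|\nabla\zeta(h)\|=\tO(p_h/\sqrt n).
\]
\end{lem}
\begin{proof}
Condition on labels with block sizes $n_j=n/2+\tO(\sqrt n)$, $j=\pm1$. Let $B$ be a set with normalized size $x$ and normalized label sum $\mu$. A node of label $j$ outside $B$ has a link to $B$ with probability
\[
\psi_j(B)=1-\prod_{v\in B}\Big(1-\frac{d+\lambda j\sigma_v}n\Big)=1-e^{-dx-\lambda j\mu}+O(x/n).
\]
So $\sum_jn_j\psi_j(B)/n$ and $\sum_jjn_j\psi_j(B)/n$ equal the main terms of \eqref{xrec} and \eqref{murec}, up to $\tO(x/\sqrt n)$.

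Write $B_h=B_h(A)$ and $B_{-1}=\emptyset$. Step $h$ of a breadth-first search multiplies the number of undiscovered nodes of label $j$ by $1-\psi_j(B_h\setminus B_{h-1})$, with an additive error. By Bernstein's inequality, all these errors are $\tO(\sqrt{|B_h|})$ outside an event of probability $n^{-10}$. The factors telescope, so $B_{h+1}$ has $n_j\psi_j(B_h)+\tO(\sqrt{|B_h|})$ nodes of label $j$. It follows that $\sqrt{|B_{h+1}|}\le\sqrt{d|B_h|}+\tO(1)$. This gives the first two bounds.

For the third, fix $u\ne v$ and let $I_w$ indicate that $w\in B_{h+1}(u)\cap B_{h+1}(v)$. For $w\notin\{u,v\}$ put $R_w=I_w-\E[I_w\mid G-w]$. A superscript $w'$ will mean that a quantity is computed in $G-w'$.

For $w'\notin\{u,v,w\}$, the variable $R_w^{w'}$ is a function of $G-w'$ and has mean zero given $G-w$. Therefore
\[
\E R_wR_{w'}=\E(R_w-R_w^{w'})(R_{w'}-R_{w'}^w).
\]
Also $\E(R_w-R_w^{w'})^2\le\E(I_w-I_w^{w'})^2$, since the left side is the mean of a conditional variance of $I_w-I_w^{w'}$. Deleting $w'$ changes $I_w$ only if $I_w=1$ and $w'$ is interior to one of two fixed geodesics from $w$ to $u$ and $v$. There are at most $2h$ such nodes. Using $ab\le(a^2+b^2)/2$, we obtain the Efron--Stein type bound
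\[
\E\Big(\sum_{w\ne u,v}R_w\Big)^2\le(2h+1)\sum_w\E I_w .
\]
Summed over $u,v$, the right side is at most $(2h+1)\sum_w\E|B_{h+1}(w)|^2=\tO(nd^{2h})$. By Markov's inequality, w.h.p.\ $\|n^{-1}\sum_wR_w\|=\tO(p_h/\sqrt n)$ for all $h\le T$.

It remains to compare this sum with $\nabla\zeta(h)$. We have $\nabla x(h+1)=n^{-1}\sum_wI_w$. By inclusion--exclusion, $\E[I_w\mid G-w]$ is $\nabla$ applied to $\psi_{\sigma_w}(B_h^w(A))$. A node leaves $B_h(A)$ upon deletion of $w$ for at most $h$ choices of $w\notin A$. So replacing $B_h^w$ by $B_h$ changes the average over $w$ by $\tO(p_h/n)$. Passing to the main term of \eqref{xrec} costs $\tO(p_h/\sqrt n)$. Finally, the terms $w\in\{u,v\}$ and the diagonal $u=v$ contribute $\tO(\sqrt{p_h}/n)$ in norm. This is enough, since $p_h\ge1/n$.
\end{proof}

Put $W_v=x_{\{v\}}(T)/p$, $Z_A=\mu_A(T)/q$ and $Z_v=Z_{\{v\}}$. Let $\kappa=\sqrt d/\lambda<1$ and $c_0=1/(1-\kappa^2)$.

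\begin{proposition}\label{gramprop}
W.h.p.\ $W_v$ and $Z_v$ are uniformly $\tO(1)$, and
\begin{equation}\label{gram}
|B_T(u)\cap B_T(v)|/n=P(W_u,W_v)+c_0q^2Z_uZ_v+E(u,v),\qquad\|E\|=o(q^2),
\end{equation}
where $P$ is a polynomial of degree at most $k$. For fixed $j$ and $M$, the averages over $v$ of $W_v^j$, $Z_vW_v^j$, $Z_v^2$ and $\sigma_v\clip(Z_v/M)$ converge in probability to the corresponding means for the limits in Proposition \ref{localprop}(b).
\end{proposition}
\begin{proof}
Call a quantity \emph{negligible} if it is smaller than every power of $1/\log n$. Since $|\mu_A|\le x_A$, equation \eqref{murec} shows that $y_h=n\mu_A(h)/\lambda^h$ satisfies $y_{h+1}=y_h(1+\tO(p_h))+\tO(\kappa^h)$. Equation \eqref{xrec} gives a similar recursion for $x_A(h)/p_h$. Hence $W_v$ and $Z_A$ are $\tO(1)$, and
\begin{equation}\label{early}
n\mu_A(h)/\lambda^h=Z_A+\tO(p+\kappa^h),\qquad x_{\{v\}}(h)/p_h=W_v+\tO(p+d^{-h/2}).
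\end{equation}

At $h_0=\lfloor\sqrt{\log n}\rfloor$ these errors are negligible. By Proposition \ref{localprop}(a), two neighbourhoods of depth $h_0$ are independent broadcast trees, up to a polynomially small probability. Truncate the functions to be averaged at a sufficiently high power of $\log n$. Their means converge by Proposition \ref{localprop}(b), and the variances of their averages tend to zero. This proves the statement about averages.

If $D(u,v)>2h_0$, then $\nabla\mu(h_0)=0$ at $(u,v)$. The other pairs form a fraction $n^{-1+o(1)}$. So \eqref{early} shows that $\|\nabla Z\|$ is negligible, and therefore so is $\|\frac12\nabla(Z^2)+Z_uZ_v\|$.

We now linearize the growth. The map $f(x)=1-e^{-dx}$ fixes $0$ and has $f'(0)=d>1$. By the theorem of Koenigs \cite{milnor}, there is a function $\varphi$, analytic near $0$, with
\[
\varphi(0)=0,\qquad\varphi'(0)=1,\qquad\varphi(f(x))=d\varphi(x).
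\]
By \eqref{xrec}, \eqref{early} and the mean value theorem,
\[
\varphi(x_A(h+1))=d\varphi(x_A(h))-\frac{\lambda^{2h+2}}{2n^2}\big(Z_A^2+\tO(p+\kappa^h)\big)+\zeta_A(h)+\tO\Big(\frac{p_h}{\sqrt n}\Big).
\]
Multiply by $d^{T-1-h}$ and sum over $h<T$. Since $d^{T-1-h}\lambda^{2h+2}/n^2=q^2\kappa^{2(T-1-h)}$, we get
\begin{align*}
\varphi(x_A(T))={}&d^T\varphi(|A|/n)-\tfrac12c_0q^2Z_A^2+\sum_{h<T}d^{T-1-h}\zeta_A(h)\\
&+\tO\big(q^2(p+\kappa^T)+p/\sqrt n\big).
\end{align*}

Apply $\nabla$. The first term becomes $O(p/n)$ off the diagonal and $O(p)$ on it, so its norm is $O(p/\sqrt n)$. The sum has norm $\tO(p/\sqrt n)$ by Lemma \ref{noiselem}. By \eqref{snr}, both are $o(q^2)$. Thus $\Delta=\nabla\varphi(x(T))$ equals $c_0q^2Z_uZ_v$ up to $o(q^2)$ in norm.

Finally, put $F(x,y)=x+y-\varphi^{-1}(\varphi(x)+\varphi(y))$. The left side of \eqref{gram} is
\[
\nabla x(T)=F(pW_u,pW_v)+\Delta(1+\tO(p)).
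\]
The function $F$ is analytic near the origin. Replacing it by its Taylor polynomial of degree $k$ costs $\tO(p^{k+1})=o(n^{-2})=o(q^2)$.
\end{proof}

\begin{proposition}\label{scoreprop}
W.h.p.\ the residual score satisfies $\|g\mp\sqrt{c_0}Z\|=o(1)$ for one choice of sign. For a large constant $M$, the classifier $\hat\sigma_v=\clip(g(v)/M)$ has expected overlap bounded away from zero.
\end{proposition}
\begin{proof}
Since $m=o(\sqrt n)$, we may treat the sample nodes as independent. Let $\Pi$ and $\hat\Pi$ be the orthogonal projections onto the polynomials of degree at most $k$ in $W$ and in $\hat W$, respectively.

By Propositions \ref{gramprop} and \ref{localprop}(b), the Gram matrix of $1,W,\ldots,W^k$ has a positive definite limit. Also $\|\Pi Z\|\to0$, and $\|Z\|$ has a finite positive limit. Bernstein's inequality gives $\max_v|\hat W_v-W_v|=\tO((mp)^{-1/2})$. Hence $\|\hat\Pi-\Pi\|=\tO((mp)^{-1/2})$ in operator norm.

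Apply Lemma \ref{samplelem} to $S_1$ and the functions $Kf/q$, with $Q(f)=\|f\|^2$. This is allowed by \eqref{snr}, because $(Kf)(v)^2\le\tO(p)\|f\|^2$. Uniformly in $f$, the adjoint of $\mathcal{A}$ then satisfies
\begin{equation}\label{adjoint}
|\mathcal{A}^*f|^2=(1+o(1))\|Kf\|^2/q^2+o(\|f\|^2).
\end{equation}
If $\Pi f=0$, then \eqref{gram} turns the right side into $c_0\langle f,Z\rangle^2+o(\|f\|^2)$.

The row sums of $K$ give $\|K\|=\tO(p)$ as an operator. So \eqref{adjoint} implies $\|\mathcal{A}\|=\tO(p/q)$, and
\[
\|(\hat\Pi-\Pi)\mathcal{A}\|=\tO\big(\sqrt{p/(mq^2)}\big)=o(1).
\]
Consequently $\mathcal{B}=(I-\hat\Pi)\mathcal{A}$ satisfies, in operator norm,
\begin{equation}\label{rankone}
\mathcal{B}\mathcal{B}^*=c_0\,Z\otimes Z+o(1).
\end{equation}

Now condition on $S_1$. The Cauchy--Schwarz inequality gives $\max|\mathcal{A}e|=\tO(\sqrt p/q)|e|$. A polynomial of degree at most $k$ in $\hat W$ has maximum at most $\tO(1)$ times its norm. Together these give
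\[
\max g_{e,\beta}^2\le\tO(p/q^2)\big(\|g_{e,\beta}\|^2+|e|^2\big).
\]
By Lemma \ref{samplelem}, the mean over $S_2$ in \eqref{maxmin} is $(1+o(1))\|g_{e,\beta}\|^2+o(1)$, uniformly in $\beta$ and in unit vectors $e$.

We have $\min_\beta\|g_{e,\beta}\|=\|\mathcal{B}e\|$. So the selected pair satisfies $\|\mathcal{B}e\|=\|\mathcal{B}\|-o(1)$ and $\|g\|=\|\mathcal{B}e\|+o(1)$. By \eqref{rankone}, the first relation gives $\mathcal{B}e=\pm\sqrt{c_0}Z+o(1)$. By Pythagoras' theorem, the second gives $\|g-\mathcal{B}e\|=o(1)$.

The overlap thus converges in probability to $|\E[\sigma_o\clip(\sqrt{c_0}Z_\infty/M)]|$. This is positive for large $M$, because $\E\sigma_oZ_\infty>0$.
\end{proof}

\subsection{From the core to the blocks}

The glued graph lacks the trees that surround the core. We replace them by simulated trees, so that a known algorithm can be applied.

\begin{construction}\label{graftdef}
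Let $d_*<1$ solve $d_*e^{-d_*}=de^{-d}$. Attach to every node $x$ of $\hat G$ an independent Poisson$(d_*)$ Galton--Watson tree $\tau_x$ rooted at $x$. Add the tree components of an independent $G(n,d/n)$. Delete nodes or add isolated ones until there are $n$, and number them at random.

Run the algorithm of Proposition \ref{robustprop} on the resulting graph $G'$. Call its output $\xi$, with $\xi=0$ on deleted nodes, and put $w_x=\sum_{y\in\tau_x}\theta^{\operatorname{depth}(y)}\xi_y$. For a constant $M$, let $\hat\sigma_v=w_{\iota(v)}/M$ if $\iota(v)$ is defined and $|\tau_{\iota(v)}|\le M$, and let $\hat\sigma_v=0$ otherwise.
\end{construction}

\begin{proposition}\label{graftprop}
With $m,r,L$ as in Claim 1 of Theorem \ref{corethm} and $M$ large, this classifier has expected overlap bounded away from zero.
\end{proposition}
\begin{proof}
For the analysis only, give the added links independent signs of mean $\theta$. Label $\iota(v)$ by $\sigma_v$ for $v\in U$, and give an independent fair label to a root of every other added tree. Propagate the labels along the trees by multiplying by the signs. Call the result $\sigma'$.

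Each $v\in U$ now has a simulated signed tree $\tau_{\iota(v)}$. Draw further independent ones for the remaining core nodes. Permute the real pendant trees of $G$ among the core nodes of equal label, so that as many core nodes as possible receive a tree of their simulated signed type. Choose uniformly among the optimal permutations, and call the result $G^*$.

Given $(G,\sigma,S)$, the simulated trees are independent and identically distributed, so the permutation is uniform within each label class. Such permutations preserve the core and the numbers of links inside and between the blocks. Hence they preserve the probability of the graph given $\sigma$. It follows that $(G^*,\sigma)$ has exactly the law of Definition \ref{modeldef}.

By Proposition \ref{localprop}(c), the real and simulated trees have asymptotically equal type frequencies, and large trees cover few nodes. Together with Theorem \ref{corethm}, this gives w.h.p.\ a bijection under which $(G',\sigma')$ and $(G^*,\sigma)$ differ in $o(n)$ links and labels. Choose it before the random numbering and transfer the numbering to $G^*$, which preserves its law. Proposition \ref{robustprop} gives $\E|\sum_y\xi_y\sigma'_y|\ge(c-o(1))n$.

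The output $\xi$ does not use the auxiliary signs and root labels. Given everything else, the sum has mean $\sum_{v\in U}\sigma_vw_{\iota(v)}$. Its variance is at most the sum of the squared tree sizes, which is $o(n^2)$ w.h.p. Therefore
\[
\E\Big|\sum_{v\in U}\sigma_vw_{\iota(v)}\Big|\ge(c-o(1))n.
\]
Since $|w_x|\le|\tau_x|$ and $\E|\tau_x|<\infty$, dropping the trees larger than $M$ costs at most $cn/2$ for large $M$. Only $o(n)$ nodes outside $U$ have $\hat\sigma_v\ne0$. So the expected overlap is at least $c/(2M)-o(1)$.
\end{proof}

\section{Algorithms}\label{algosec}

The two regimes are separated by $d\theta^4=1$, which is where $2\log(1/\theta)/\log d=1/2$.

\begin{algorithm}\underline{Classification from sampled distances}\\
{\bf Input:} $n,d,\theta$ with $d\theta^2>1$, a small $\epsilon>0$, and $D_S$ with $m=\lceil n^{\gamma+\epsilon}\rceil$.\\
{\bf 1.} If $d\theta^4>1$, regress the columns of $(K(v,s))_{v\in S_2,s\in S_1}$ on $1,\hat W,\ldots,\hat W^k$. Take a leading right singular vector of the residual matrix. This solves \eqref{maxmin}.\\
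{\bf 2.} If $d\theta^4\le1$, list the tight $L$-subsets of $S$, form $\hat G$, and carry out Construction \ref{graftdef}.\\
{\bf Output:} for a node $v$ with given distances to $S$, the value $\clip(g(v)/M)$ in case 1, or the value from Construction \ref{graftdef} in case 2.
\end{algorithm}

Step 1 needs one regression and one singular value decomposition. Step 2 examines up to $m^L$ sets, with $L=O(\epsilon^{-5})$. It is polynomial for fixed $\epsilon$ but not practical as it stands.

\begin{remark}
Theorem \ref{mainthm} determines the exponent of the sample size, not the best attainable overlap. Its lower bound does not cover methods that use few reference nodes but process the distance vectors of all $n$ nodes jointly. We have also not treated unknown parameters or more than two blocks.
\end{remark}

\appendix
\section{Branching processes and other preliminaries}\label{appsec}

The \emph{broadcast tree} is a Poisson$(d)$ Galton--Watson tree whose root has a fair label $\sigma_o$ and whose links have independent signs of mean $\theta$. Labels propagate by multiplication by the signs.

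Deleting the core links of $G$ leaves a forest. Its components are the tree components of $G$ and the \emph{pendant trees}, one rooted at each core node. The sign of a link of this forest is the product of the labels at its ends. The following facts are standard.

\begin{proposition}\label{localprop}
Let $d>1$ and $0\le\theta<1$.
\begin{itemize}
\item[(a)] If $d^h\le n^{1/2-c}$ with $c>0$ fixed, the labelled $h$-neighbourhoods of two given nodes can be coupled with those of two independent broadcast trees, with failure probability $n^{-\Omega(1)}$. This remains true after deleting another given node.
\item[(b)] The number of nodes of the broadcast tree up to depth $h$, divided by $d^h$, converges in every $L^j$ to a limit $W_\infty$. This limit has unbounded support and is almost surely positive on survival. If $\lambda^2>d$, the sum of the labels of these nodes, divided by $\lambda^h$, converges in $L^2$ to a limit $Z_\infty$. We have $\E\sigma_oZ_\infty=\lambda/(\lambda-1)$, and $(W_\infty,-Z_\infty)$ has the law of $(W_\infty,Z_\infty)$.
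\item[(c)] The following hold in probability. A positive fraction of all nodes have degree at least three in the core. Among the core nodes of either label, the empirical law of the signed pendant trees converges to that of a Poisson$(d_*)$ tree with independent signs of mean $\theta$. The frequency of each labelled type of tree component has the same limit as in $G(n,d/n)$ with broadcast labels. The fraction of nodes in forest components larger than $h$ tends to zero as $n\to\infty$ and then $h\to\infty$.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), Markov's inequality bounds the neighbourhoods by $N=n^{1/2-c/2}$ nodes, up to probability $n^{-\Omega(1)}$. Given block sizes $n/2+\tO(\sqrt n)$, the binomial numbers of children of a node differ from the Poisson ones by $\tO(n^{-1/2})$ in total variation. An additional link among the discovered nodes has probability $O(N^2/n)$.

The convergence and positivity in (b) are classical \cite{an,ks}. The support is unbounded because $dW_\infty$ is a Poisson sum of independent copies of $W_\infty$. The last two statements follow by summing a geometric series and by reversing all labels.

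For (c), part (a) and a second moment bound give the convergence of neighbourhood frequencies at each fixed depth. By \cite{riordan}, the fraction of core nodes converges to the probability that the root has two children with infinite descent. A core node with a tree-like $h$-neighbourhood has two children whose descent reaches depth $h$. The probability of this local property has the same limit as $h\to\infty$. So core membership is determined by the $h$-neighbourhood, up to a fraction of nodes that vanishes as $h\to\infty$. The statements can now be read from the broadcast tree. There the root and its children of finite descent span a Poisson$(d_*)$ tree, independently of the other children.
\end{proof}

\begin{lem}\label{samplelem}
Let $a\mapsto f_a$ be a linear map from a space of dimension $O(n)$ to functions on $V$, and let $Q$ be a non-negative quadratic form. Suppose that $\max_vf_a(v)^2\le\Gamma(\|f_a\|^2+Q(a))$ for all $a$. Let $v_1,\ldots,v_m$ be independent uniform nodes, with $m/(\Gamma\log n)\to\infty$. Then w.h.p., uniformly in $a$,
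\[
\Big|\frac1m\sum_if_a(v_i)^2-\|f_a\|^2\Big|\le o(1)\big(\|f_a\|^2+Q(a)\big).
\]
\end{lem}
\begin{proof}
Factor out the null space of the form $\|f_a\|^2+Q(a)$ and take an orthonormal basis. Evaluation at $v$ is then a vector $z_v$ with $|z_v|^2\le\Gamma$ and $\|\E z_vz_v^{\mathsf T}\|\le1$. By the matrix Bernstein inequality \cite{tropp}, the sample mean of $z_vz_v^{\mathsf T}$ deviates from its expectation by more than $\delta\le1$ with probability $O(n)e^{-\Omega(m\delta^2/\Gamma)}$.
\end{proof}

The last tool is the robust recovery theorem of Ding, d'Orsi, Nasser and Steurer.

\begin{proposition}[\cite{ddns}]\label{robustprop}
Let $0<\theta<1$ and $d\theta^2>1$. There are constants $\rho,c>0$ and a polynomial-time algorithm with the following property. Let $(G,\sigma)$ follow Definition \ref{modeldef}. Let $G'$ be a graph on $V$ that may depend arbitrarily on $(G,\sigma)$ and that w.h.p.\ differs from $G$ in at most $\rho n$ links. Then the output $\xi\in\{-1,1\}^V$ of the algorithm on $G'$ satisfies $\E|\sum_v\xi_v\sigma_v|\ge cn$ for large $n$.
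\end{proposition}

\end{document}
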